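# Bounded Controllers for Robust Detumbling without Velocity Measurements: An Euler Characteristic Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle that has lost its gyroscope should still be able to stop a spin in the presence of small errors. This paper determines when one error tolerance can serve all initial angular velocities. Hashim's observer-based controller for Vertical Take-Off and Landing Unmanned Aerial Vehicles (VTOL-UAVs) is first shown to have no such tolerance. In a hover configuration whose thrust axis is principal, and for all gains, an arbitrarily small constant sensor bias makes a sufficiently fast yaw diverge. The paper then treats all *bounded* controllers: smooth time-invariant attitude feedbacks whose internal state remains in a compact manifold. The body is nonplanar, and errors may enter the measurement, the torque and the controller's state equation. For a closed connected manifold $\mathcal M$, robust detumbling with controller state in $\mathcal M$ times some Euclidean ball is possible if and only if $\mathcal M$ has Euler characteristic zero. Thus every design built only on stable linear filters fails, while one additional state on the circle or on $\mathbb{SO}(3)$ suffices. The controller constructed here uses the known inertia, detumbles in time linear in the initial rate, and stabilizes the attitude almost globally when the errors vanish.

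## I. Introduction

Attitude control without a gyroscope has been developed along two lines. The first reconstructs the angular velocity with an observer [2]. Hybrid and continuous observers with global convergence are now available [3]–[5]. The second obtains damping from an auxiliary system driven by the measurements, either a linear filter [6], [7] or an auxiliary rotation [8], [9]. Hashim [1] combined a Lie group observer with a VTOL-UAV controller, stated uniform almost global exponential stability for exact measurements, and simulated the design with biased and noisy sensors.

Less is known about robustness. Sufficient conditions for boundedness of a passivity-based loop under measurement errors are given in [10]. In the noise result [5, Proposition 2], the tolerated noise depends on a compact set that contains the motion. The question addressed here is whether the tolerance of a gyro-free controller can be made independent of the initial spin.

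The difficulty is that a controller of limited bandwidth responds mainly to the time average of a fast motion, and this average is the same for both directions of rotation. A related effect limits the pull-in range of phase-locked loops with an offset [11]. A rigid body, however, precesses under a transverse torque, and the precession depends on the direction of spin. Whether a bounded controller can exploit this turns out to be decided by the topology of its own state space.

The classical obstruction of Bhat and Bernstein [12] does not apply, because detumbling places no condition on the attitude. Necessary conditions for ultimate boundedness appear in [13], and conditions involving the Euler characteristic of a target set or safe set appear in [14]. The criterion below concerns the controller's memory, and it is also sufficient. The construction draws on the use of switching logic to replace velocity feedback [15] and on Conley's construction of Lyapunov functions [16].

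*Contributions.*

1. For all positive gains, the continuous-time design of [1] has a hover configuration, with principal thrust axis, in which a small constant bias of size $\beta$ makes every initial yaw rate above $C/\beta$ diverge (Theorem 1).
2. For a nonplanar body, every bounded controller whose state space has nonzero Euler characteristic can be driven to unbounded spin by perturbations of size $\delta$ in the torque and the controller dynamics, from rates $O(1/\delta)$. For stable linear filters a torque disturbance alone suffices (Theorem 2).
3. For a nonplanar body of known inertia, every closed connected manifold of zero Euler characteristic, supplemented by linear filters, carries a bounded controller that detumbles robustly from every initial state. Its detumbling time has the optimal order (Theorem 3).

To the best of our knowledge, neither the obstruction nor such a controller has been reported before. Theorems 2 and 3 concern the rotational loop. Controllers with jumps or unbounded internal states lie outside the class considered.

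*Structure.* Section II collects preliminaries and Section III states the problem. Section IV treats the design of [1]. Section V proves the obstruction. Sections VI and VII construct the robust controller, and Section VIII concludes. Table I lists the main symbols.

**Table I. Nomenclature**

| Symbol | Meaning |
|---|---|
| $R,\ R_y$ | True and measured attitude |
| $\Omega,\ \mathcal T$ | Body-frame angular velocity and torque |
| $J,\ \underline\lambda_J,\ \overline\lambda_J$ | Inertia matrix and its extreme eigenvalues |
| $h,\ u$ | Inertial-frame angular momentum and its direction |
| $x\in\mathcal K$ | Controller state |
| $\chi(\cdot)$ | Euler characteristic |
| $\mathbb B^n$ | A closed ball in $\mathbb R^n$ |

## II. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $e_1,e_2,e_3$ is the standard basis, with indices taken modulo 3. Let $[y]_\times z=y\times z$, and define $\Upsilon(A)\in\mathbb R^3$ by $[\Upsilon(A)]_\times=\frac12(A-A^\top)$. Then $\|\Upsilon(A)\|\le\|A\|$ and

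$$\mathrm{Tr}\{A[y]_\times\}=-2\,\Upsilon(A)^\top y. \tag{1}$$

Manifolds are smooth and carry a fixed Riemannian metric. A closed manifold is compact and has no boundary. Besides Sard's theorem, three classical results are used.

- **Poincaré–Hopf** [17]. On a compact manifold with $\chi\neq0$, a smooth vector field that points strictly inward along the boundary has a zero.
- **Hopf** [18]. A closed connected manifold with $\chi=0$ has a smooth nowhere vanishing vector field.
- **Chow–Rashevskii** [19]. If vector fields and their brackets span every tangent space of a connected manifold, any two points are joined by a concatenation of their forward and backward flows.

## III. Problem Formulation and Measurements

With the conventions of [1], the rotational dynamics are

$$\dot R=-[\Omega]_\times R,\qquad J\dot\Omega=[J\Omega]_\times\Omega+\mathcal T. \tag{2}$$

Put $h=R^\top J\Omega$ and, when $h\ne0$, $u=h/\|h\|$. For $v\in\mathbb R^3$ define the vector field $D_v(R)=-[J^{-1}Rv]_\times R$, which is linear in $v$. Then (2) becomes

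$$\dot R=D_h(R),\qquad \dot h=R^\top\mathcal T. \tag{3}$$

**Assumption 1** (Nonplanar body). Each principal moment of inertia is strictly smaller than the sum of the other two.

This holds for every body whose mass is not confined to a plane.

**Definition 1.** A *bounded controller* consists of a compact manifold $\mathcal K$, possibly with boundary, and smooth maps $f(x,R_y)\in T_x\mathcal K$ and $\kappa(x,R_y)\in\mathbb R^3$ on $\mathcal K\times\mathbb{SO}(3)$, with $f$ pointing strictly inward on $\partial\mathcal K$. A *$\delta$-solution* is a locally absolutely continuous solution on $[0,\infty)$ of (2) and

$$\mathcal T=\kappa(x,R_y)+d_1,\qquad \dot x=f(x,R_y)+d_2, \tag{4}$$

where $R_y(t)\in\mathbb{SO}(3)$, $d_1$ and $d_2$ are measurable, and $\|R_y-R\|$, $\|d_1\|$, $\|d_2\|\le\delta$.

For example, a filter $\dot x=Ax+B(R_y)$ with $A$ Hurwitz and $B$ smooth, followed by any smooth output map, is a bounded controller. One takes $\mathcal K$ to be a large Lyapunov ellipsoid, so that $\chi(\mathcal K)=1$.

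**Definition 2.** A controller *detumbles robustly* if there are $\delta,r>0$ such that every $\delta$-solution satisfies $\limsup_{t\to\infty}\|\Omega(t)\|\le r$.

## IV. Divergence of the Observer-based Controller

Consider the design of [1] with a constant desired position $P_d$ and $Je_3=J_3e_3$. Let the vector measurements be $Re_3$ and $Re_1+b^{\mathcal B}$, where $b^{\mathcal B}$ is a constant bias. The attitude $R_y$ is the least-squares fit to these two vectors and their cross product, after normalization. The landmarks are measured exactly, and their weighted center $p_c$ lies on the vertical line through $P_d$. The reconstructed position is then $P_y=p_c-R_y^\top R(p_c-P)$.

With thrust $\Im$ and mass $m$, the translational dynamics are $\dot P=V$, $\dot V=ge_3-\frac{\Im}{m}R^\top e_3$. Set $\tilde R_o=R_y\hat R^\top$, $\hat J=\tilde R_o^\top J\tilde R_o$ and $w_\Omega=k_{o1}R_y^\top\Upsilon(\tilde R_o)$. The observer of [1] reads

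$$
\begin{aligned}
\dot{\hat R}&=\hat R[w_\Omega]_\times-[\hat\Omega]_\times\hat R,\\
\hat J\dot{\hat\Omega}&=[\hat J\hat\Omega]_\times\hat\Omega+\tilde R_o^\top\big(\mathcal T-\gamma_o\Upsilon(\tilde R_o)\big)-\hat J[\hat\Omega]_\times\hat Rw_\Omega,\\
\dot{\hat P}&=\hat V+k_{o2}(P_y-\hat P),\\
\dot{\hat V}&=ge_3-\tfrac{\Im}{m}R_y^\top e_3+k_{o3}(P_y-\hat P).
\end{aligned}\tag{5}
$$

The position controller has an auxiliary state $(\theta,\dot\theta)$ driven by $\hat P-P_d$ and $\hat V$. While these two signals vanish, an auxiliary state started at zero stays at zero, and the control law is

$$\Im=mg,\qquad \mathcal T=k_{c1}\Upsilon(R_y)-k_{c2}\tilde R_o\hat\Omega. \tag{6}$$

**Theorem 1.** *In this configuration, fix any positive gains. There are a unit vector $b_0$ and constants $\beta_0,c,C>0$ with the following property. If $b^{\mathcal B}=\beta b_0$ with $0<\beta\le\beta_0$, and $\rho\ge C/\beta$, then the solution starting from*

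$$R=\hat R=\mathbf I_3,\quad \Omega=\rho e_3,\quad P=\hat P=P_d,\quad \hat\Omega=V=\hat V=\theta=\dot\theta=0$$

*satisfies $\|\Omega(t)\|\ge\rho/2+c\beta t$ for all $t\ge0$.*

*Proof.* Put $a_1=k_{o1}+\gamma_o/k_{c2}$ and $a_2=k_{c1}/k_{c2}$. Choose $\phi\in[-\pi/4,0)$ with $a_2|\sin\phi|\le a_1/2$, and let $b_0=[\cos\phi,-\sin\phi,0]^\top$. Assume $\beta\le1/2$ and $\rho\ge1/\beta$. All implied constants depend only on $J_3$, $\phi$ and the gains.

If $R=\exp(-\psi[e_3]_\times)$, the normalized measurements form an orthonormal triad. Hence $R_y=\exp(-y[e_3]_\times)$, where

$$e^{iy}=\frac{e^{i\psi}+\beta e^{i\phi}}{|e^{i\psi}+\beta e^{i\phi}|}.$$

For such attitudes the thrust is vertical and $P=P_d$ gives $P_y=P_d$, so all translational variables remain at rest. Write $\hat R=\exp(-\hat\psi[e_3]_\times)$, $\Omega=\omega e_3$ and $\hat\Omega=\hat\omega e_3$. Equations (2), (5) and (6) reduce to

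$$
\begin{aligned}
\dot\psi&=\omega, & J_3\dot\omega&=-k_{c1}\sin y-k_{c2}\hat\omega,\\
\dot{\hat\psi}&=\hat\omega+k_{o1}\sin(y-\hat\psi), & J_3\dot{\hat\omega}&=J_3\dot\omega+\gamma_o\sin(y-\hat\psi).
\end{aligned}\tag{7}
$$

The equation for $\hat\omega$ is a stable linear filter with bounded input. Thus $\hat\omega$, $\dot\omega$ and $\dot{\hat\psi}$ are $O(1)$.

The mean of $e^{iy}$ over $\psi$ is $m_\beta e^{i\phi}$, where $m_\beta=\beta/2+O(\beta^2)$ is real. Therefore $e^{iy}=m_\beta e^{i\phi}+\Gamma'(\psi)$ with $\Gamma$ periodic and $|\Gamma|\le4\pi$. Let $[0,T)$ be the maximal interval on which $\omega>\rho/2$. On this interval, for $\zeta=1$ and for $\zeta=e^{-i\hat\psi}$,

$$e^{iy}\zeta=m_\beta e^{i\phi}\zeta+\frac{d}{dt}\frac{\Gamma(\psi)\zeta}{\omega}+O(1/\rho). \tag{8}$$

Inserting (8) in the variation of constants formula for $\hat\omega$ and integrating by parts gives $\hat\omega=O(\beta+1/\rho)=O(\beta)$.

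Define $z=\hat\psi-\phi+J_3\hat\omega/k_{c2}$, so that $|z(0)|\le\pi/4$. By (7),

$$\dot z=a_1\sin(y-\hat\psi)-a_2\sin y. \tag{9}$$

By (8), for $0\le s\le t<T$,

$$z(t)-z(s)=-m_\beta\int_s^t\big(a_1\sin z+a_2\sin\phi+O(\beta)\big)\,d\tau+O\Big(\frac{1+t-s}{\rho}\Big).$$

For small $\beta$ the integrand is at least $a_1/4$ when $z\in[\pi/3,\pi/2]$. An upward crossing of this interval would require

$$\pi/6\le-m_\beta a_1(t-s)/4+O\big((1+t-s)/\rho\big),$$

which is impossible for $\rho\ge C/\beta$ with $C$ large. A downward crossing of $[-\pi/2,-\pi/3]$ is excluded in the same way. Hence $|z|<\pi/2$ on $[0,T)$.

Finally, (7) and (9) give $J_3(\dot\omega-\dot{\hat\omega})=-(\gamma_o/a_1)(\dot z+a_2\sin y)$. Integrating and using (8),

$$\omega(t)=\rho+\frac{\gamma_oa_2|\sin\phi|}{J_3a_1}\,m_\beta t+O(1+t/\rho).$$

For large $C$ this is at least $3\rho/4+c\beta t$. Thus $T=\infty$, proving Theorem 1. ∎

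**Remark 1.** The exponential estimate in [1] cannot hold with constants independent of the initial velocity error. For exact measurements, the function $L_1$ of [1] is a bounded attitude term plus a positive definite quadratic form in that error. It satisfies $\dot L_1=-k_{o1}\|\Upsilon(\tilde R_o)\|^2\ge-k_{o1}$. Removing an error of size $\rho$ therefore takes time at least of order $\rho^2$.

## V. Obstruction for Bounded Controllers

The next proof finds a steady spin at which the averaged controller is at rest and the mean torque is axial. That torque fails to brake at least one of the two directions of spin.

**Theorem 2.** *Let Assumption 1 hold, and consider a bounded controller with $\chi(\mathcal K)\ne0$. There is $C>0$ such that, for every $\delta\in(0,1]$, some nonempty open set of initial states has the following property. Each of its points satisfies $\|\Omega(0)\|\le C/\delta$ and starts a $\delta$-solution with $R_y=R$ and*

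$$\liminf_{t\to\infty}\frac{\|\Omega(t)\|}{t}\ge\frac{\delta}{2\overline\lambda_J}.$$

*If $f=Ax+B(R_y)$ with $A$ Hurwitz, one can also take $d_2=0$.*

*Proof.* The matrix $J$ has an eigenspace $E$ of odd dimension, with eigenvalue $\lambda$. Either $E$ is a line or $J=\lambda\mathbf I_3$. In both cases its unit sphere $\mathbb S_E$ has Euler characteristic 2.

For $(\ell,b)\in\mathbb S^2\times\mathbb S_E$, the attitudes with $R\ell=b$ form a circle $R_*(\psi)=\exp(-\psi[b]_\times)R_0$. Let $\langle\cdot\rangle$ denote the mean over $\psi\in[0,2\pi]$. On $\mathcal K\times\mathbb S^2\times\mathbb S_E$ consider the smooth vector field

$$\Big(\langle f(x,R_*)\rangle,\ \ (\mathbf I_3-\ell\ell^\top)\langle R_*^\top\kappa(x,R_*)\rangle,\ \ (\mathbf I_3-bb^\top)\langle\kappa(x,R_*)\rangle\Big),$$

whose last component is omitted if $E$ is a line. It points inward on the boundary, and the Euler characteristic is $4\chi(\mathcal K)\ne0$. It therefore has a zero $(x_0,\ell,b)$ with $x_0\notin\partial\mathcal K$.

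Put $k(\psi)=\kappa(x_0,R_*(\psi))$ and $k_0=b^\top\langle k\rangle$. Since $R_*^\top b=\ell$,

$$\langle f(x_0,R_*)\rangle=0,\qquad\langle R_*^\top(k-k_0b)\rangle=0. \tag{10}$$

If $J=\lambda\mathbf I_3$, then also $\langle k-k_0b\rangle=0$.

*Periodic correctors.* Work in a chart around $x_0$. By (10) there is a $2\pi$-periodic $\zeta$ with $\zeta'=f(x_0,R_*)$. Also by (10),

$$p(\psi)=R_*(\psi)\int_0^\psi R_*^\top(k-k_0b)\,ds+p_0b$$

is periodic. It solves $p'+b\times p=k-k_0b$. Choose the scalar $p_0$ so that $b^\top\langle p\rangle=0$. We claim that

$$J\eta'+(J-\lambda\mathbf I_3)(b\times\eta)=p \tag{11}$$

has a $2\pi$-periodic solution $\eta$.

If $J=\lambda\mathbf I_3$, averaging the equation for $p$ gives $b\times\langle p\rangle=0$. Hence $\langle p\rangle=0$ and the claim follows.

Otherwise use principal axes with $b$ as the third, so that $\lambda=J_3$. The third component of (11) is solvable because $b^\top\langle p\rangle=0$. The first two form a linear system whose characteristic exponents satisfy

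$$s^2=-\frac{(J_1-J_3)(J_2-J_3)}{J_1J_2}.$$

Here $s\ne0$ because $J_3$ is simple. Assumption 1 gives $|J_1-J_3|<J_2$ and $|J_2-J_3|<J_1$, so $|s|<1$. No exponent lies in $i\mathbb Z$, and the claim follows.

*The diverging motion.* Choose $\sigma\in\{-1,1\}$ with $\sigma k_0\ge0$. For large $\rho$ put

$$\alpha=\frac{k_0+\sigma\delta/2}{\lambda},\qquad\omega=\sigma\rho+\alpha t,\qquad\dot\psi=\omega.$$

Then $|\omega|\ge\rho+\delta t/(2\lambda)$. Prescribe

$$R=\exp\big(-\omega^{-2}[\eta(\psi)]_\times\big)R_*(\psi),\qquad x=x_0+\omega^{-1}\zeta(\psi). \tag{12}$$

With $w=\eta'+b\times\eta$, differentiation gives

$$\Omega=\omega b+\omega^{-1}w+O(|\omega|^{-3}),\qquad\dot\Omega=\alpha b+w'+O(\omega^{-2}),$$

uniformly in $t\ge0$ and $\delta\le1$. The torque that produces this motion is

$$
\begin{aligned}
J\dot\Omega-[J\Omega]_\times\Omega
&=\lambda\alpha b+Jw'+b\times(J-\lambda\mathbf I_3)w+O(\omega^{-2})\\
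&=\lambda\alpha b+p'+b\times p+O(\omega^{-2})\\
&=k(\psi)+\tfrac12\sigma\delta b+O(\omega^{-2}),
\end{aligned}
$$

where the second line follows by substituting (11).

Along (12) one has $\kappa(x,R)=k(\psi)+O(1/\rho)$ and $\dot x=f(x,R)+O(1/\rho)$. Hence (4) holds with $R_y=R$ and

$$d_1=\tfrac12\sigma\delta b+O(1/\rho),\qquad d_2=O(1/\rho). \tag{13}$$

Any sufficiently close initial state can be joined to this motion during $[0,1]$ by a $C^2$-small change of $R$ and a $C^1$-small change of $x$. This preserves (13).

For a Hurwitz linear filter, replace $x$ by the unperturbed filter response with the same initial value. This changes $x$, and hence $\kappa$, by $O(1/\rho)$, which is absorbed in $d_1$.

Taking $\rho$ to be a large constant times $1/\delta$ proves Theorem 2. ∎

In particular, for a nonplanar body the almost globally stabilizing law of [7] tolerates no torque disturbance uniformly in the initial rate, whatever its gains.

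## VI. Axis Filter and Ratchet Design

The robust controller has two main parts. The first recovers the unoriented momentum axis $uu^\top$ of a fast tumble. The second brakes the body using only that axis.

### A. Axis Filter

**Lemma 1.** *Under Assumption 1, if $u,v$ are orthonormal, then $D_u$, $D_v$ and $[D_u,D_v]$ are linearly independent everywhere.*

*Proof.* Put $\alpha=Ru$, $\nu=Rv$ and $\gamma=\alpha\times\nu$. The fields $D_u,D_v$ have the independent angular velocities $\Omega_u=J^{-1}\alpha$ and $\Omega_v=J^{-1}\nu$. Both are annihilated by $\gamma^\top J$. The angular velocity $\Omega_b$ of the bracket satisfies

$$J\Omega_b=J(\Omega_u\times\Omega_v)+\nu\times\Omega_u-\alpha\times\Omega_v.$$

Since $\Omega_u\times\Omega_v=J\gamma/\det J$, in principal axes

$$\gamma^\top J\Omega_b=\frac{\|J\gamma\|^2}{\det J}-\mathrm{Tr}\{J^{-1}\}+\gamma^\top J^{-1}\gamma=\sum_i\frac{J_i(2J_i-\mathrm{Tr}\{J\})}{\det J}\,\gamma_i^2<0.\qquad∎$$

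**Lemma 2.** *Under Assumption 1 there is a smooth $G:\mathbb{SO}(3)\to\mathbb R^{N\times3}$ with the following property. For each $\eta>0$ there are $k_\Pi,\rho_0,\delta_0,t_0>0$ such that, along any motion with $\|\mathcal T\|\le2$ and $\|\dot X+X-G(R)\|\le\delta_0$, the matrix*

$$\hat\Pi=(\mathbf I_3+k_\Pi X^\top X)^{-1} \tag{14}$$

*satisfies $\|\hat\Pi-uu^\top\|\le\eta$ whenever $\|h\|\ge\rho_0$ and $t\ge t_0+\log(1+\|X(0)\|)$.*

*Proof.* Let $H_u(R)=Ru$ if $J$ is scalar, and $H_u(R)=u^\top R^\top J^{-1}Ru$ otherwise. In both cases $H_u$ is nonconstant on $\mathbb{SO}(3)$ and $D_uH_u=0$.

Let $\mathcal P$ be the set of pairs $(u,\mu)$, with $u\in\mathbb S^2$ and $\mu$ a probability measure on $\mathbb{SO}(3)$, such that

$$\int D_u\varphi\,d\mu=0\ \text{ for all smooth }\varphi,\qquad\iint\|H_u(R)-H_u(R')\|\,d\mu(R)\,d\mu(R')=0. \tag{15}$$

This set is compact in the weak topology. The first condition says that the flow of $D_u$ preserves $\mu$. The second says that $H_u$ is constant on the support of $\mu$.

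Let $(u,\mu)\in\mathcal P$ and let $v\perp u$ be a unit vector. If the flow of $D_v$ also preserved $\mu$, the support of $\mu$ would be invariant under both flows. By Lemma 1 and the Chow–Rashevskii theorem it would be all of $\mathbb{SO}(3)$, contradicting (15). Hence $\int D_v\varphi\,d\mu\neq0$ for some smooth $\varphi$.

By compactness of the set of triples $(u,\mu,v)$, finitely many functions $\varphi_1,\dots,\varphi_N$ suffice. Define $G$ by $G(R)v=(D_v\varphi_k(R))_{k\le N}$, and put $G_\mu=\int G\,d\mu$. There is $c_0>0$ such that, on $\mathcal P$,

$$G_\mu u=0,\qquad\|G_\mu v\|\ge c_0\|v\|\quad\text{for }v\perp u.$$

We can therefore fix $k_\Pi$ so large that (14), evaluated at $X=G_\mu$, is within $\eta/2$ of $uu^\top$ throughout $\mathcal P$.

Suppose that no $\rho_0,\delta_0,t_0$ work. Then the conclusion fails at times $t_n$ along motions whose filter perturbations tend to zero, with $\|h_n(t_n)\|\to\infty$ and $t_n-\log(1+\|X_n(0)\|)\to\infty$. Define measures $\mu_n$ by

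$$\int\varphi\,d\mu_n=\int_0^{t_n}e^{-s}\varphi(R_n(t_n-s))\,ds.$$

Along a subsequence, $\mu_n$ converges to a probability measure $\mu$ and $u_n(t_n)\to u$. The filter equation gives $X_n(t_n)\to G_\mu$.

By (3), $\frac{d}{dt}\varphi(R_n)=D_{h_n}\varphi(R_n)$ and $\|h_n(t_n-s)-h_n(t_n)\|\le2s$. Integration by parts then gives $\int D_{h_n(t_n)}\varphi\,d\mu_n=O(1)$. Dividing by $\|h_n(t_n)\|$ yields the first condition in (15).

Next, $\frac{d}{dt}H_{u_n(t)}(R_n(t))=O(1/\|h_n\|)$, since $\|\dot u_n\|\le2/\|h_n\|$. For each fixed $s_0$, the oscillation of $H_u(R_n)$ on $[t_n-s_0,t_n]$ therefore tends to zero. The remaining times have weight at most $e^{-s_0}$, which yields the second condition.

Thus $(u,\mu)\in\mathcal P$, contradicting the choice of $k_\Pi$. ∎

### B. Ratchet on a Manifold of Zero Euler Characteristic

In the following construction a transverse torque keeps the axis moving. The internal state $\xi$ follows a critical point of an axis-dependent potential until that point disappears, and then falls to another. The axial torque is chosen so that these falls are paid for by angular momentum, whichever way the body spins.

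Below, $\Pi$ ranges over symmetric $3\times3$ matrices, and $\nabla_u$ is the gradient on $\mathbb S^2$.

**Lemma 3.** *Let $\mathcal M$ be closed and connected with $\chi(\mathcal M)=0$, and let $q>0$. There are smooth maps $f_0(\xi,\Pi)\in T_\xi\mathcal M$, $F(\xi,\Pi)\in\mathbb R^3$ and $W:\mathcal M\times\mathbb S^2\to[-1,1]$, and a constant $c>0$, such that $\|F\|\le1$ for $0\preceq\Pi\preceq\mathbf I_3$ and $\|\nabla_uW\|\le q/2$. Moreover, at every $(\xi,u)$, with $\Pi=uu^\top$,*

$$\nabla_\xi W\cdot f_0\le-c\,\|\nabla_\xi W\|, \tag{16}$$

$$\|\nabla_\xi W\|\ge c\qquad\text{or}\qquad(u+\nabla_uW)^\top F\le-c. \tag{17}$$

*Proof.* *Three disjoint sets that meet every orbit.* Let $\mathcal V$ be a nowhere vanishing vector field on $\mathcal M$, with flow $\Phi_s$, and let $d=\dim\mathcal M$. Embed $\mathcal M$ in a Euclidean space, and let $\mathcal Q$ be the space of polynomials of degree at most $d+1$ on that space.

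For each $\xi$, the linear map $\vartheta\mapsto(\mathcal V\vartheta,\dots,\mathcal V^{d+1}\vartheta)(\xi)$ takes $\mathcal Q$ onto $\mathbb R^{d+1}$. To see this, use the powers of an affine function $l$ with $l(\xi)=0$ and $\mathcal Vl(\xi)\neq0$. The pairs $(\vartheta,\xi)$ at which the map vanishes thus form a manifold of dimension $\dim\mathcal Q-1$. Its projection cannot cover $\mathcal Q$.

Hence some $\vartheta$ is nonconstant on every orbit segment $\Phi_{[0,1]}(\xi)$. By compactness and rescaling, assume that it varies by at least $2\pi$ on each segment. Compose $\vartheta$ with three nonzero, nonnegative, smooth $2\pi$-periodic functions with disjoint supports. This gives functions $\beta_1,\beta_2,\beta_3\ge0$ on $\mathcal M$ with disjoint supports $A_1,A_2,A_3$, each positive somewhere on every segment.

*The potential.* Set $U_j(\xi)=\int_0^1(1-s)\beta_j(\Phi_s\xi)\,ds$. Then

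$$\mathcal VU_j(\xi)=\int_0^1\beta_j(\Phi_s\xi)\,ds-\beta_j(\xi)>0\qquad\text{for }\xi\notin A_j.$$

Let $\gamma$ be smooth, zero on $(-\infty,1/4]$ and positive elsewhere. Define

$$U(\xi,\Pi)=\sum_j\gamma(\Pi_{jj})U_j(\xi),\qquad f_0=-\nabla_\xi U.$$

For $\Pi=uu^\top$ at least one weight is positive. If $f_0=0$, then $\mathcal VU=0$, so some $j$ has both $u_j^2>1/4$ and $\xi\in A_j$.

Choose smooth functions $\sigma_j$ on $\mathcal M$ with disjoint supports, equal to 1 on open sets $O_j\supset A_j$. All zeros of $f_0$ in $\mathcal M\times\mathbb S^2$ lie in the open set

$$\mathcal N=\bigcup_j\{(\xi,u):\ \xi\in O_j,\ u_j^2>1/4\}.$$

Let $\mathcal C$ be its compact complement. Define

$$F_\perp=\sum_j\sigma_j(\xi)\,e_{j-1}\times\Pi e_j,\qquad W_o=-\sum_j\sigma_j(\xi)\,u_{j+1}.$$

For $\Pi=uu^\top$ one has $F_\perp\perp u$. On the $j$th part of $\mathcal N$, $F_\perp=u_j\,e_{j-1}\times u$, and so

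$$\nabla_\xi W_o=0,\qquad\nabla_uW_o^\top F_\perp=-u_j^2<-1/4. \tag{18}$$

*A function that decreases robustly.* We construct a smooth $W_e(\xi,\Pi)$ and $c_1>0$ such that

$$\nabla_\xi W_e\cdot f_0\le-c_1\|\nabla_\xi W_e\|\ \text{ everywhere},\qquad\nabla_\xi W_e\cdot f_0<0\ \text{ on }\mathcal C. \tag{19}$$

Fix $(\xi_0,u_0)\in\mathcal C$, and put $\Pi_0=u_0u_0^\top$ and $U^0=U(\cdot,\Pi_0)$. Add to $U^0$ a small multiple of a bump function at $\xi_0$, supported away from the critical set of $U^0$. By Sard's theorem, the result $U^1$ can be chosen so that $U^1(\xi_0)$ is not a critical value of $U^0$, while $\nabla U^1\cdot\nabla U^0>0$ off that critical set.

The two functions agree on the critical set. Hence there is a compact interval $I$ around $U^1(\xi_0)$ such that $(U^1)^{-1}(I)$ contains no critical point of $U^0$. On this compact set, $\nabla U^1\cdot f_0<0$ for all $\Pi$ in a compact neighborhood of $\Pi_0$.

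Take a smooth $\varrho\ge0$ supported in that neighborhood, with $\varrho(\Pi_0)>0$. Take a smooth nondecreasing $\Theta$ whose derivative is supported in $I$ and positive at $U^1(\xi_0)$. The function $\varrho(\Pi)\Theta(U^1(\xi))$ satisfies the first inequality of (19) with some positive constant, and the second near $(\xi_0,u_0)$. Since $\mathcal C$ is compact, a finite sum of such functions satisfies (19).

*The axial torque.* Multiply $W_e$ by a large constant so that $\nabla_\xi(W_e+W_o)\cdot f_0<0$ on $\mathcal C$. Set

$$W=\varepsilon\big(W_e(\xi,uu^\top)+W_o\big),\qquad F=c_F\,(\mathbf I_3-2\varepsilon\,\Pi\,\partial_\Pi W_e)\,F_\perp,$$

where $\partial_\Pi W_e$ is the symmetric gradient. Choose $\varepsilon,c_F>0$ small enough for the stated bounds on $W$, $\nabla_uW$ and $F$.

On $\mathcal C$, compactness gives (16) and the first alternative of (17) for small $c$. On $\mathcal N$, (16) follows from (18) and (19). At $\Pi=uu^\top$,

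$$F=c_F\big(F_\perp-\varepsilon(\nabla_uW_e^\top F_\perp)\,u\big).$$

The terms containing $W_e$ therefore cancel in $(u+\nabla_uW)^\top F$. On $\mathcal N$ this leaves

$$(u+\nabla_uW)^\top F=c_F\varepsilon\,\nabla_uW_o^\top F_\perp<-c_F\varepsilon/4,$$

which is the second alternative of (17). ∎

**Remark 2.** For $\mathcal M=\mathbb{SO}(3)$ one may take $\mathcal V(\xi)=2\pi[e_3]_\times\xi$ and let $\vartheta$ be a large multiple of $\xi_{11}+\xi_{12}^2$. Along an orbit, its first and second harmonics cannot both vanish.

## VII. Controller Scheme and Design Steps

At low rates the ratchet hands over to a linear filter. The estimates needed for the handover are proved in Appendix A.

**Lemma 4.** *There is $C_J\ge1$, depending only on $J$, with the following property. Let $\|\mathcal T\|\le2$ along a motion defined on $\mathbb R$, let $a\ge1$, and put $Z_0(t)=\int_0^\infty ae^{-as}R(t-s)\,ds$. Then*

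$$\|R-Z_0\|\le C_J(1+\|\Omega\|)/a. \tag{20}$$

*Whenever $\|\Omega\|\ge C_J$,*

$$\|R-Z_0\|\ge C_J^{-1}e^{-a/\|\Omega\|},\qquad\|\Upsilon(RZ_0^\top)+\Omega/a\|\le C_J\|\Omega\|^2/a^2. \tag{21}$$

The proposed controller has state $(\xi,X,Z)\in\mathcal M\times\mathbb R^{N\times3}\times\mathbb R^{3\times3}$:

$$
\begin{aligned}
\dot\xi&=f_0(\xi,\hat\Pi),\qquad\dot X=G(R_y)-X,\qquad\dot Z=a(R_y-Z),\\
\kappa&=(1-\varsigma)\,R_yF(\xi,\hat\Pi)+\varsigma\,\mathcal T_0,\\
\mathcal T_0&=\Upsilon(R_yZ^\top)+k_R\,\Upsilon(R_yA).
\end{aligned}\tag{22}
$$

Here $A=\mathrm{diag}(1,2,3)$ and $\hat\Pi$ is given by (14). The weight $\varsigma\in[0,1]$ is a smooth function of $\|R_y-Z\|$, equal to 1 on $[0,\epsilon/2]$ and to 0 on $[\epsilon,\infty)$. The low-rate torque $\mathcal T_0$ is an instance of the law of Benziane et al. [7]. The parameters are chosen in the following order.

**Step 1.** Apply Lemma 3 with $q=\underline\lambda_J/\overline\lambda_J$ to obtain $f_0,F,W,c$.

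**Step 2.** Choose $\eta$ so that moving $\Pi$ by at most $\eta$ from any $uu^\top$ changes $f_0$ and $F$ by at most $c/8$. Apply Lemma 2 with this $\eta$.

**Step 3.** Put $\rho_1=\max\{\rho_0,\ \overline\lambda_JC_J,\ 10/c^2\}$ and $\rho_2=e^2\rho_1$.

**Step 4.** Put $\epsilon=e^{-8C_J/q}/(2C_J)$ and $a=4C_J(1+\rho_2/\underline\lambda_J)/\epsilon$.

**Step 5.** Choose $k_R>0$ with $k_R\|\Upsilon(RA)\|\le q/(32a)$ on $\mathbb{SO}(3)$.

**Step 6.** Restrict $(X,Z)$ to a ball $\mathbb B^n$ centered at zero, with $n=3N+9$, so large that the filter dynamics point inward on its boundary.

**Theorem 3.** *Let Assumption 1 hold, let $\mathcal M$ be closed and connected with $\chi(\mathcal M)=0$, and let $r>0$. After a rescaling of time, (22) is a bounded controller on $\mathcal M\times\mathbb B^n$ with $\|f\|\le r$ and $\|\kappa\|\le r$ that has the following properties.*

*(a) There are $\delta,C>0$ such that every $\delta$-solution satisfies*

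$$\|\Omega(t)\|\le r\qquad\text{for all }t\ge C(1+\|\Omega(0)\|).$$

*(b) Without perturbations, the set $\{R=Z=\mathbf I_3,\ \Omega=0\}$ is locally exponentially stable and attracts almost every initial state.*

*Proof.* Replacing $(f,\kappa)$ by $(\tau f,\tau^2\kappa)$, with $0<\tau\le1$, replaces a motion $(R,\Omega,x)(t)$ by $(R,\tau\Omega,x)(\tau t)$. Every $\tau^2\delta$-solution of the rescaled loop comes from a $\delta$-solution of the original one. It therefore suffices to prove (a) and (b) for (22) with some finite $r$.

If $\varsigma>0$, then $\|\Upsilon(R_yZ^\top)\|\le\|R_y-Z\|\le\epsilon\le1/2$. Together with Step 5 this gives $\|\kappa\|\le1$. Fix

$$0<\delta\le\min\{c/16,\ \epsilon/16,\ q/(160a)\},$$

small enough that every $\delta$-solution satisfies $\|\dot X+X-G(R)\|\le\delta_0$. Then $\|\mathcal T\|\le2$. Extend the motion of the body to negative times with zero torque.

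Since the initial filter states lie in a fixed ball, there is a time $t_1$, common to all $\delta$-solutions, after which Lemma 2 applies and $\|Z-Z_0\|\le3\delta$.

Consider the Lyapunov function candidate

$$\mathcal L=\log\|h\|+W(\xi,u).$$

Put $w=u+\nabla_uW$, so that $\|w\|\le2$. By (3), almost everywhere,

$$\dot{\mathcal L}=\nabla_\xi W\cdot\dot\xi+\frac{w^\top R^\top\mathcal T}{\|h\|}. \tag{23}$$

Let $t\ge t_1$ and $\|h\|\ge\rho_1$. By Step 2, $\|\dot\xi-f_0(\xi,uu^\top)\|\le c/2$. By (16), the first term of (23) is then at most $-\frac c2\|\nabla_\xi W\|$. The two alternatives of (17) are treated separately.

*Case 1: $\|\nabla_\xi W\|\ge c$.* By Step 3,

$$\dot{\mathcal L}\le-c^2/2+4/\|h\|\le-1/\|h\|.$$

*Case 2: $w^\top F(\xi,uu^\top)\le-c$.* The ratchet torque satisfies

$$w^\top R^\top\big(R_yF(\xi,\hat\Pi)+d_1\big)\le-c+c/4+4\delta\le-c/2. \tag{24}$$

If $\varsigma>0$, then $\|R-Z_0\|\le\epsilon+4\delta\le2\epsilon$. Since $\|\Omega\|\ge C_J\ge1$, the first estimate in (21) and Step 4 give $\|\Omega\|/a\le q/(8C_J)$. The second estimate and Step 5 then give

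$$\|\mathcal T_0+\Omega/a\|\le\frac{q\|\Omega\|}{8a}+\frac{q}{32a}+4\delta.$$

Also $u^\top R^\top\Omega=\Omega^\top J\Omega/\|J\Omega\|\ge q\|\Omega\|$, so $w^\top R^\top\Omega\ge q\|\Omega\|/2$. Consequently

$$w^\top R^\top(\mathcal T_0+d_1)\le-\frac{q\|\Omega\|}{4a}+\frac{q}{16a}+10\delta\le-\frac{q}{8a}. \tag{25}$$

The applied torque is a convex combination of the torques in (24) and (25).

In both cases $\dot{\mathcal L}\le-c_2/\|h\|$, where $c_2=\min\{c/2,\ q/(8a)\}$. Thus $\|h\|e^{W}$ decreases at rate at least $c_2/e$ whenever it exceeds $e\rho_1$. Since $|W|\le1$, for $t\ge t_1$,

$$\|h(t)\|\le\max\big\{\rho_2,\ \ e^2(\|h(0)\|+2t_1)-c_2(t-t_1)\big\}.$$

This proves (a).

Once $t\ge t_1$ and $\|h\|\le\rho_2$, estimate (20) and Step 4 give $\|R_y-Z\|\le\epsilon/4+4\delta\le\epsilon/2$, so $\varsigma=1$. Without perturbations, $(R,\Omega,Z)$ therefore eventually follows the autonomous loop with $\mathcal T=\mathcal T_0$.

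By Appendix B, each solution of that loop tends either to the exponentially stable equilibrium $(\mathbf I_3,0,\mathbf I_3)$ or to one of three unstable hyperbolic equilibria. The stable manifolds of the latter have measure zero, as do their products with the space of $(\xi,X)$. The integer-time maps of the full closed loop are local diffeomorphisms, so the preimages of these sets also have measure zero. Finally, $\varsigma=1$ near the desired set, which gives local exponential stability. This proves Theorem 3. ∎

The linear time in (a) has the optimal order for any bounded torque, even with a gyroscope, because $\|\dot h\|=\|\mathcal T\|$. Since $\chi(\mathcal M\times\mathbb B^n)=\chi(\mathcal M)$, Theorems 2 and 3 combine as follows.

**Corollary 1.** *Let Assumption 1 hold, and let $\mathcal M$ be a closed connected manifold, possibly a point. A robustly detumbling bounded controller exists on $\mathcal M\times\mathbb B^n$ for some $n$ if and only if $\chi(\mathcal M)=0$.*

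Thus a point and $\mathbb S^2$ never suffice, however many Euclidean states are added. Every compact connected Lie group of positive dimension suffices.

## VIII. Conclusion

The design of [1] has no error tolerance that is uniform in the initial spin, for any gains. For nonplanar bodies the same is true of every bounded controller whose state space has nonzero Euler characteristic. A Lie group state such as the one used in [1] removes this obstruction, and operating it as a ratchet gives robust detumbling from every state in linear time.

The construction is an existence result. Its filter functions and constants are obtained by compactness, and it does not treat position tracking or sampling. For general nonlinear controllers, the proof of Theorem 2 perturbs the controller's state equation. Whether measurement errors alone always suffice remains open.

## Appendix A: Proof of Lemma 4

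Put $\omega=\|\Omega(t)\|$. All constants depend only on $J$. Since $\|\dot h\|\le2$, one has $\|\Omega(t-s)\|\le C(\omega+s)$ for $s\ge0$. Hence $\|R(t)-R(t-s)\|\le Cs(\omega+s)$, and integration gives (20).

Let $\omega$ exceed a large constant. By (2), $\|\ddot R(t-s)\|\le C(\omega+s)^2$. Taylor's formula gives $Z_0=R-\dot R/a+O(\omega^2/a^2)$. Since $R\dot R^\top=[\Omega]_\times$, the second estimate in (21) follows.

For $s\in[0,2]$ one has $\|\dot R(t-s)\|\ge\omega/C$ and $\|\ddot R(t-s)\|\le C\omega^2$. There are therefore $c_3\in(0,1]$ and $c_4>0$ such that, with $\tau=c_3/\omega$,

$$\|R(t-s-\tau)-R(t-s)\|\ge c_4\qquad\text{for }s\in[0,1].$$

Put $\Delta(s)=\|R(t)-R(t-s)\|^2$ and $S=\int_0^\infty ae^{-as}\Delta(s)\,ds$. On $[0,1]$, $\Delta(s)+\Delta(s+\tau)\ge c_4^2/2$. Multiplying by $ae^{-as}$ and integrating gives

$$(1+e^{a\tau})\,S\ge(1-e^{-1})\,c_4^2/2.$$

On the other hand, $S=2\,\mathrm{Tr}\{R^\top(R-Z_0)\}\le2\sqrt3\,\|R-Z_0\|$. As $a\tau\le a/\omega$, the first estimate in (21) follows. ∎

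## Appendix B: The Low-Rate Loop

This standard argument, as in [7, Theorem 1], is included for completeness. With $R_y=R$ and $\mathcal T=\mathcal T_0$, define

$$\mathcal E=\tfrac12\Omega^\top J\Omega+\tfrac{k_R}{2}\mathrm{Tr}\{(\mathbf I_3-R)A\}+\tfrac14\|R-Z\|^2.$$

By (1), $\dot{\mathcal E}=-\frac a2\|R-Z\|^2$. LaSalle's principle gives convergence to the set where $Z=R$, $\Omega=0$ and $RA$ is symmetric. On this set $(RA)^2=A^2$, so $RA$ commutes with $A^2$ and $R$ is diagonal. There are thus four equilibria, and each solution tends to one of them.

At an equilibrium, the Hessian eigenvalues of the trace term are positive multiples of the pairwise sums of diagonal entries of $RA$. They are nonzero, and all are positive only at $R=\mathbf I_3$.

The quadratic part $\mathcal E_2$ of $\mathcal E$ obeys the same dissipation identity along the linearization. On a periodic or constant solution of the linearization, the variations of $R$ and $Z$ must therefore coincide. They are then constant, the variation of $\Omega$ vanishes, and nondegeneracy of the Hessian forces the solution to be zero. Every equilibrium is thus hyperbolic.

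At $R=\mathbf I_3$, $\mathcal E_2$ is positive definite, so the linearization is Hurwitz. At the other three equilibria $\mathcal E_2$ takes negative values and is nonincreasing, so the linearization has an unstable eigenvalue.

## References

[1] H. A. Hashim, "Exponentially stable observer-based controller for VTOL-UAVs without velocity measurements," *Int. J. Control*, vol. 96, no. 8, pp. 1946–1960, 2023.

[2] S. Salcudean, "A globally convergent angular velocity observer for rigid body motion," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[3] S. Berkane, A. Abdessameud, and A. Tayebi, "Global exponential angular velocity observer for rigid body systems," arXiv:1603.09234.

[4] I. Sarras, "Continuous globally exponential rigid-body angular velocity estimation from attitude measurements," arXiv:1611.05430.

[5] F. Ferrante and G. Besançon, "On angular speed estimation of rigid bodies," arXiv:2103.03310.

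[6] F. Lizarralde and J. T. Wen, "Attitude control without angular velocity measurement: A passivity approach," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[7] L. Benziane, A. Benallegue, Y. Chitour, and A. Tayebi, "Inertial vector based attitude stabilization of rigid body without angular velocity measurements," arXiv:1501.04767.

[8] A. Tayebi, A. Roberts, and A. Benallegue, "Inertial measurements based velocity-free attitude stabilization," arXiv:1203.1526.

[9] M. Afshari, M. Boughellaba, and A. Tayebi, "Velocity-free attitude synchronization using vector measurements," arXiv:2609.14752.

[10] S. Yang, F. Mazenc, and M. R. Akella, "Ultimate boundedness results for noise-corrupted quaternion output feedback attitude tracking controllers," *J. Guid. Control Dyn.*, vol. 40, 2017.

[11] F. M. Gardner, *Phaselock Techniques*, 3rd ed. Wiley, 2005.

[12] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, pp. 63–70, 2000.

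[13] R. Orsi, L. Praly, and I. Mareels, "Necessary conditions for stability and attractivity of continuous systems," *Int. J. Control*, vol. 76, 2003.

[14] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215.

[15] Z. Artstein, "Examples of stabilization with hybrid feedback," in *Hybrid Systems III*. Springer, 1996.

[16] C. Conley, *Isolated Invariant Sets and the Morse Index*. Amer. Math. Soc., 1978.

[17] J. Milnor, *Topology from the Differentiable Viewpoint*. Univ. Press of Virginia, 1965.

[18] H. Hopf, "Vektorfelder in $n$-dimensionalen Mannigfaltigkeiten," *Math. Ann.*, vol. 96, 1927.

[19] R. Montgomery, *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. Amer. Math. Soc., 2002.
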